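# When Is Symmetry the Only Obstacle to Clustering Stability?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetry of the data that moves every optimal clustering makes risk minimization unstable. Accidental ties between optimal clusterings can do the same. We ask whether the second kind of instability can be designed away. Is there a single algorithm that respects the symmetries of the data space, minimizes the risk asymptotically, and is stable whenever some optimal clustering is symmetric? Under a mild condition on cluster boundaries, we prove that such an algorithm exists for all continuous risks if and only if the compact symmetry group is a Lie group. For Lie groups, one algorithm comes within a factor $1+\varepsilon$ of the least possible instability on all distributions at once, and we give a formula for that least value. Every other compact group admits a counterexample with 2-medians. For kernel $k$-means the answer is positive whatever the group, because optimal $k$-means centers never break a small group of symmetries. We determine how small, with an asymptotically sharp constant.

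## 1 Introduction

A clustering algorithm is stable if two large independent samples lead it to nearly the same partition. Ben-David, von Luxburg and Pál (2006) traced the stability of risk minimizing algorithms to the set of optimal clusterings. A unique optimum gives stability, and a symmetry that moves each of finitely many optima gives instability. They concluded that stability mostly reports on the symmetries of the data.

Later work moved from symmetry to uniqueness. Ben-David, Pál and Simon (2007) proved that exact $k$-means is unstable on every finitely supported distribution with several optima, symmetric or not. See von Luxburg (2010) for a survey.

The two causes of instability are nevertheless different. Put masses $\frac14,\frac14,\frac12$ at the points $-2,0,\sqrt3$. The two ways of cutting this distribution have the same 2-means risk, so exact 2-means is unstable. The rule "in a near tie, prefer the more balanced cut" cures this, and it needs no coordinate system. No coordinate-free rule can choose a diameter of a uniform disk.

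This paper asks whether *one* coordinate-free rule can resolve *all* accidental ties. The algorithm may miss the optimal empirical risk by a vanishing amount, but it must commute with a given group of isometries. The difficulty is that the rule has to select a symmetric optimum whenever there is one. Both the set of optima and the symmetry group depend discontinuously on the unknown distribution.

The answer depends on the group. It is positive for compact Lie groups, which covers data in Euclidean space, on compact Riemannian manifolds and in finite metric spaces. Every other compact group has arbitrarily small subgroups, and we use them to defeat all algorithms. Kernel $k$-means escapes this obstruction, because small groups of symmetries fix its optimal centers exactly.

Several ingredients come from other work. That an equivariant map cannot break a symmetry is Curie's principle (see Smidt et al., 2021). Dym et al. (2024) give topological obstructions to continuous canonical choices. Christie and Aston (2023) and Soleymani et al. (2026) learn symmetries from data. Replicable clustering (Esfandiari et al., 2023) makes two runs agree by letting them share random bits, whereas our runs are independent. Our selection rule combines the testing of countable unions of closed hypotheses (Dembo and Peres, 1994) with the successive refinement used in selection theorems (Kuratowski and Ryll-Nardzewski, 1965). The closest predecessor of our theorem on $k$-means centers is the principal subspace theorem of Tarpey et al. (1995), which concerns elliptical distributions. Ours makes no assumption of that kind.

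After the definitions in Section 2, Section 3 computes the instability that symmetry forces. Section 4 gives the algorithm, and Section 5 shows that it cannot be improved. Section 6 treats $k$-means.

## 2 Definitions

Throughout, $G$ is a compact metrizable group, and integrals over groups use normalized Haar measure. Finite groups count as Lie groups. We use three standard consequences of the Peter–Weyl theorem. The finite-dimensional irreducible orthogonal representations separate the points of $G$. The group is a Lie group if and only if it has a faithful finite-dimensional representation. Every neighborhood of the identity contains a closed normal subgroup $N$ such that $G/N$ is a Lie group.

For a compact metric space $(X,\ell)$, let $\mathcal P$ be the compact space of Borel probability measures on $X$ with the weak topology. A sample $S\sim P^m$ has empirical distribution $P_S$.

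**Definition 1 (Invariant risk scheme).** *A $G$-invariant scheme consists of*

1. *compact metric spaces $X$ of data and $\Theta$ of solutions, on which $G$ acts continuously by isometries;*
2. *clusterings $\mathcal C_\theta:X\to\{1,\dots,k\}$, jointly Borel in $(\theta,x)$, with $\mathcal C_{g\theta}(gx)=\mathcal C_\theta(x)$;*
3. *a continuous risk $R:\mathcal P\times\Theta\to[0,\infty)$ with $R(gP,g\theta)=R(P,\theta)$.*

Examples are $k$-medians and $k$-means on $(X,\ell)$, with $\Theta=X^k$ and ties given to the center of smallest index.

Let $opt(P)$ be the least risk and $M(P)$ the set of minimizers. The set $\mathcal M=\{(P,\theta):\theta\in M(P)\}$ is compact and $G$-invariant. The symmetry group of $P$ is $G_P=\{g:gP=P\}$.

Let $\chi_\theta(x,y)$ be the indicator of $\mathcal C_\theta(x)=\mathcal C_\theta(y)$. We compare solutions by the Hamming distance
$$d_P(\theta,\theta')=P^2[\chi_\theta\ne\chi_{\theta'}]=\|\chi_\theta-\chi_{\theta'}\|^2_{L^2(P^2)}.$$

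**Definition 2 (Regular distribution).** *$P$ is regular if, for every $\theta\in M(P)$ and $P^2$-almost every $(x,y)$, the function $\chi$ on $\Theta\times X^2$ is constant near $(\theta,x,y)$.*

For center based schemes it suffices that ties between nearest optimal centers have probability zero. If $P$ is regular, then $\theta\mapsto\chi_\theta\in L^2(P^2)$ is continuous at every point of $M(P)$, by dominated convergence.

**Definition 3 (Algorithms and stability).** *An algorithm $A$ is a measurable, possibly randomized, map from samples to $\Theta$. It is* equivariant *if $A(gS)$ and $gA(S)$ have the same law for all $g$ and $S$. It is* risk converging *if $R(P,A(S))\to opt(P)$ in probability, uniformly in $P$. For two independent runs on independent samples of size $m$, put*
$$\mathit{stab}(A,P,m)=\mathbb E\,d_P(A(S_1),A(S_2)),\qquad \mathit{stab}(A,P)=\limsup_{m\to\infty}\mathit{stab}(A,P,m).$$
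*$A$ is* stable *on $P$ if $\mathit{stab}(A,P)=0$.*

Stability and risk convergence are as in Ben-David et al. (2006), except that we do not require exact minimization of the empirical risk. By compactness, the output of a risk converging algorithm approaches $M(P)$ in probability.

## 3 Instability forced by symmetry

**Definition 4 (Spread).** *The spread of a solution $\theta$ and the forced instability of $P$ are*
$$s_P(\theta)=\int_{G_P}d_P(\theta,g\theta)\,dg,\qquad \sigma(P)=\inf_{\theta\in M(P)}s_P(\theta).$$

The group $G_P$ acts orthogonally on $L^2(P^2)$, with $g\chi_\theta=\chi_{g\theta}$. Averaging over $G_P$ is the orthogonal projection $\Pi$ onto the invariant functions. Hence
$$s_P(\theta)=2\|\chi_\theta\|^2-2\langle\chi_\theta,\Pi\chi_\theta\rangle=2\|\chi_\theta-\Pi\chi_\theta\|^2.\tag{1}$$
So the spread vanishes exactly when $d_P(\theta,g\theta)=0$ for all $g\in G_P$. We then call $\theta$ *symmetric*. For regular $P$, the spread is continuous at each point of $M(P)$. The infimum is then attained, and $\sigma(P)=0$ means that some minimizer is symmetric.

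**Theorem 5 (Forced instability).** *Let $A$ be equivariant and $P$ regular.*

*(a) If $A$ is risk converging, then $\liminf_m\mathit{stab}(A,P,m)\ge\sigma(P)$. If moreover $\mathit{stab}(A,P)=\sigma(P)$, then $A(S)$ approaches the set of minimizers of least spread in probability.*

*(b) If $A(S)$ approaches an orbit $G_P\theta\subseteq M(P)$ in probability, then $\mathit{stab}(A,P)=s_P(\theta)$.*

*Proof.* Put $\xi=\chi_{A(S)}$. The law of $A(S)$ is $G_P$-invariant, so $\mathbb E\xi=\Pi\mathbb E\xi$. By Pythagoras and (1),
$$\mathit{stab}(A,P,m)=2\mathbb E\|\xi-\mathbb E\xi\|^2=\mathbb E\,s_P(A(S))+2\mathbb E\|\Pi\xi-\mathbb E\Pi\xi\|^2.\tag{2}$$

For (a), let $W$ be an open neighborhood of the minimizers of least spread. On the compact set $M(P)\setminus W$ the spread exceeds $\sigma(P)+\eta$ for some $\eta>0$. Since $A(S)$ approaches $M(P)$, continuity gives
$$\mathbb E\,s_P(A(S))\ge\sigma(P)+\eta\Pr[A(S)\notin W]-o(1).$$
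Both claims follow from (2).

In (b), $s_P(A(S))\to s_P(\theta)$ and $\Pi\xi\to\Pi\chi_\theta$ in probability. All terms are bounded, so (2) tends to $s_P(\theta)$. □

Part (a) is a quantitative counterpart of Theorem 15 of Ben-David et al. (2006). It allows infinitely many minimizers, and different minimizers may be moved by different symmetries.

## 4 Stability of equivariant algorithms

By (2), a good algorithm must settle on a single orbit of minimizers, and that orbit must have small spread. We solve these two problems in turn.

### 4.1 Settling on one orbit

Let $\varphi_1,\varphi_2,\dots$ be uniformly dense among the 1-Lipschitz functions $X\to[-1,1]$. Put
$$\rho(P,Q)=\Big(\sum_j2^{-j}\int_G\Big(\int\varphi_j\circ g\;d(P-Q)\Big)^2dg\Big)^{1/2}+\max_\theta|R(P,\theta)-R(Q,\theta)|.$$
Both $\rho$ and its first term are continuous $G$-invariant metrics on the compact space $\mathcal P$, so both induce its topology. For $Q=P_S$ the first term has expectation at most $m^{-1/2}$. As $R$ is uniformly continuous,
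$$e_m:=\sup_P\mathbb E\rho(P,P_S)\to0.$$
Fix any positive tolerances $\tau_m\to0$ with $e_m/\tau_m\to0$. Then $\rho(P,P_S)\le\tau_m$ with probability tending to one. Write
$$U(Q,\tau)=\{(Q',\theta)\in\mathcal M:\rho(Q,Q')\le\tau\}.$$

**Lemma 6 (Selection).** *Let $E$ be the union of compact invariant sets $E_1,E_2,\ldots\subseteq\mathcal M$. There are nonempty compact sets $K(Q,\tau)\subseteq U(Q,\tau)$, for $Q\in\mathcal P$ and $\tau\ge0$, with $K(gQ,\tau)=gK(Q,\tau)$. Whenever $E$ meets $U(P,0)$, they have the following properties.*

1. *$K(P,0)=\{P\}\times G_P\theta_P$ for some $\theta_P$ with $(P,\theta_P)\in E$.*
2. *For every open $W\supseteq K(P,0)$ there is $\tau_0>0$ such that $K(Q,\tau)\subseteq W$ whenever $\rho(P,Q)\le\tau\le\tau_0$.*

*Proof.* Enumerate as $B_1,B_2,\dots$ the sets $GB$, where $B$ ranges over the closed balls of $\mathcal M$ with rational radius and center in a countable dense set. They are compact and invariant. For any two distinct orbits, some $B_j$ contains the first and misses the second.

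Given $(Q,\tau)$, let $Z_0$ be the first $E_n$ that meets $U(Q,\tau)$, or $\mathcal M$ if there is none. Let $Z_j=Z_{j-1}\cap B_j$ if this set meets $U(Q,\tau)$, and $Z_j=Z_{j-1}$ otherwise. Define
$$K(Q,\tau)=U(Q,\tau)\cap\bigcap_jZ_j.$$
This set is nonempty by compactness. It is equivariant because every set tested is invariant.

If $K(P,0)$ contained points of two different $G$-orbits, the step with a separating $B_j$ would have discarded one of them. This proves 1.

For 2, take the sets $Z_j$ of the run on $(P,0)$. By compactness there are $J$ and $\tau_0>0$ with $Z_J\cap U(P,2\tau_0)\subseteq W$. Up to step $J$, this run tests finitely many compact sets. Decrease $\tau_0$ so that those which miss $U(P,0)$ also miss $U(P,2\tau_0)$. If $\rho(P,Q)\le\tau\le\tau_0$, then
$$U(P,0)\subseteq U(Q,\tau)\subseteq U(P,2\tau_0).$$
The run on $(Q,\tau)$ therefore makes the same decisions up to step $J$, and $K(Q,\tau)\subseteq W$. □

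For fixed $\tau$, each test asks whether $Q$ lies in a closed set. So $K(\cdot,\tau)$ has a Borel graph with compact sections, and hence a Borel selector (Kechris, 1995, Theorem 18.18). Let $a_\tau(Q)$ be its $\Theta$-component. Our algorithm is
$$A_E(S)=g^{-1}a_{\tau_m}(gP_S),\qquad g\text{ drawn from Haar measure on }G.$$
It is equivariant, and its output is the $\Theta$-component of a point of $K(P_S,\tau_m)$.

In particular, the output is an exact minimizer for some distribution within $\tau_m$ of $P_S$. Its empirical risk is thus within $2\tau_m$ of optimal, and
$$\mathbb E\,R(P,A_E(S))-opt(P)\le2\tau_m+2e_m.\tag{3}$$
So $A_E$ is risk converging. If $P$ is regular and $E$ meets $U(P,0)$, then Lemma 6 and Theorem 5(b) give
$$\mathit{stab}(A_E,P)=s_P(\theta_P),\qquad (P,\theta_P)\in E.\tag{4}$$

Taking for $E$ a single orbit shows that, for each regular $P$ separately, $\sigma(P)$ is exactly the least instability of an equivariant risk converging algorithm. The real question is whether one algorithm can serve all $P$.

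### 4.2 Settling on a good orbit

**Definition 7 (Tame set).** *A closed invariant set $D\subseteq\mathcal P$ is tame if there is a closed normal subgroup $N$, with $G/N$ a Lie group, such that $g\theta=\theta$ whenever $P\in D$, $\theta\in M(P)$ and $g\in G_P\cap N$.*

If $G$ is a Lie group, then $\mathcal P$ itself is tame. We need three facts about a compact Lie group.

- **(L1)** It has countably many conjugacy classes of closed subgroups (Palais, 1960, Section 1.7).
- **(L2)** Each closed subgroup $H$ has a neighborhood in which every closed subgroup is conjugate to a subgroup of $H$ (Montgomery and Zippin, 1942).
- **(L3)** If one conjugate of a closed subgroup contains another, they are equal, since they have the same dimension and number of components.

We also note that, since $\rho$ is invariant, a relatively open invariant subset of a compact invariant subset of $\mathcal P$ is a countable union of compact invariant sets.

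To handle irregular distributions, let $O$ be the interior of $\{(\theta,\theta',x,y):\chi_\theta(x,y)\ne\chi_{\theta'}(x,y)\}$, and put
$$s^\circ(P,\theta)=\int_{G_P}P^2\{(x,y):(\theta,g\theta,x,y)\in O\}\,dg.$$
This function is $G$-invariant. It equals $s_P(\theta)$ when $P$ is regular and $\theta\in M(P)$.

**Lemma 8.** *Every tame set $D$ is a countable union of compact invariant sets $F$ such that $s^\circ$ is lower semicontinuous on $\mathcal M_F=\mathcal M\cap(F\times\Theta)$.*

*Proof.* Let $\pi:G\to G/N$ be the quotient map and $H_P=\pi(G_P)$. By continuity of the action,
$$P_i\to P,\quad g_i\in G_{P_i},\quad g_i\to g\quad\Longrightarrow\quad g\in G_P.\tag{5}$$
Fix a closed subgroup $H$ of $G/N$. Let $D_H^+$ consist of the $P\in D$ for which $H_P$ contains a conjugate of $H$. Let $D_H$ consist of those for which $H_P$ is a conjugate of $H$. Both sets are invariant, and $D_H^+$ is closed by (5) and compactness.

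If $P\in D_H$ and $P'\in D_H^+$ is close to $P$, then $H_{P'}$ lies in a conjugate of $H$, by (5) and (L2). By (L3), $P'\in D_H$. Thus $D_H$ is relatively open in $D_H^+$, and so it is a countable union of compact invariant sets. By (L1), it remains to prove lower semicontinuity over $D_H$.

Let $(P_i,\theta_i)\to(P,\theta)$ in $\mathcal M$, with $P_i,P\in D_H$. Write $H_{P_i}=\gamma_iH\gamma_i^{-1}$. Pass to a subsequence realizing $\liminf s^\circ(P_i,\theta_i)$ along which $\gamma_i\to\gamma$ and the Haar measures of $G_{P_i}$ converge weakly to some $\mu$.

By (5), $\mu$ is supported on $G_P$. Its image under $\pi$ is the Haar measure of $\gamma H\gamma^{-1}$. That group is therefore contained in $H_P$, and it equals $H_P$ by (L3). Since $O$ is open, the portmanteau theorem gives
$$\liminf_is^\circ(P_i,\theta_i)\ge\int P^2\{(x,y):(\theta,g\theta,x,y)\in O\}\,d\mu(g).$$
By tameness, the integrand depends on $g\in G_P$ only through $\pi(g)$. As $\mu$ and the Haar measure of $G_P$ have the same image under $\pi$, the right side equals $s^\circ(P,\theta)$. □

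**Theorem 9 (Stability theorem).** *Let $\mathcal D$ be a countable union of tame sets and let $\varepsilon>0$. There is an equivariant algorithm $A$, satisfying the risk bound (3), such that*
$$\sigma(P)\le\mathit{stab}(A,P)\le(1+\varepsilon)\,\sigma(P)$$
*for every regular $P\in\mathcal D$. In particular, $A$ is stable on such a $P$ if and only if $P$ has a symmetric minimizer. If $G$ is a Lie group, one may take $\mathcal D=\mathcal P$.*

*Proof.* Cover $\mathcal D$ by countably many sets $F$ as in Lemma 8. On each $F$, the function $\sigma^\circ(P)=\min_{\theta\in M(P)}s^\circ(P,\theta)$ is invariant. It is lower semicontinuous because $\mathcal M_F$ is compact. Let $E$ be the union, over all $F$ and all rational $r>0$, of the sets
$$\{(P,\theta)\in\mathcal M_F:s^\circ(P,\theta)=0\},\qquad\{(P,\theta)\in\mathcal M_F:s^\circ(P,\theta)\le r<(1+\varepsilon)\sigma^\circ(P)\}.$$
The conditions on $s^\circ$ are closed, and the condition on $\sigma^\circ$ is relatively open in $F$. So $E$ is a countable union of compact invariant sets. It meets $U(P,0)$ for every $P\in\mathcal D$, and each of its points satisfies $s^\circ(P,\theta)\le(1+\varepsilon)\sigma^\circ(P)$. Apply (4) and Theorem 5(a) to $A_E$. □

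## 5 Small subgroups and instability

We now show that neither the Lie hypothesis nor the factor $1+\varepsilon$ can be dropped. In both proofs, the algorithm must make one choice on a dense set of distributions and the opposite choice on another dense set.

**Lemma 10.** *Let $J$ be a finite or countable power of $[0,1]$, and let $p_m:J\to[0,1]$ be continuous. Suppose that $p_m\to0$ on a dense set and $p_m\to1$ on a dense set. Then for a residual set of $t$ we have $\frac13<p_m(t)<\frac23$ for infinitely many $m$.*

*Proof.* A basic open box is connected and contains a point of each kind. So for every large $m$ it contains a point where $p_m=\frac12$. Hence $\bigcup_{m\ge m_0}\{\frac13<p_m<\frac23\}$ is open and dense for each $m_0$. Apply Baire's theorem. □

### 5.1 Groups that are not Lie groups

**Theorem 11 (Instability from small subgroups).** *Suppose $G$ is not a Lie group. Then $G$ acts by isometries on a compact metric space $X$ with the following property. Every equivariant risk converging algorithm for 2-medians on $X$ is unstable on some regular $P$ that has a symmetric minimizer. The clustering of this minimizer is invariant, up to null sets, even under all $P$-preserving isometries of $X$.*

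*Proof.* **The space.** We choose irreducible orthogonal representations $V_1,V_2,\dots$ inductively. Let $N_n$ be the kernel of $V_1\oplus\dots\oplus V_{n-1}$, with $N_1=G$. It is nontrivial because $G$ is not a Lie group. Choose $V_n$ on which $N_n$ acts nontrivially. As $N_n$ is normal and $V_n$ is irreducible, $N_n$ fixes no nonzero vector of $V_n$.

Let $Y_n$ be the sphere of radius $2^{-n}$ in $V_n$, and $\lambda_n$ its uniform distribution. Regard $Y=\{0\}\cup\bigcup_nY_n$ as a compact subset of the $\ell^1$-sum of the Euclidean spaces $V_n$. The number $\kappa_n=\int\langle x,v\rangle_+\,d\lambda_n(x)>0$ is the same for all unit vectors $v\in V_n$.

For $e\in\{0,1\}$, let $T_e$ consist of the functions $h:Y\to\mathbb R$ with $h(0)=0$ such that, on $Y_n$,
$$h(x)=\begin{cases}\langle x,v_n\rangle\ \text{ for some unit vector }v_n\in V_n,&n\equiv e\pmod2,\\ \kappa_n,&\text{otherwise.}\end{cases}$$
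These functions satisfy $|h(x)|\le\|x\|\le\frac12$ and are 1-Lipschitz. The sets $T_0$ and $T_1$ are disjoint and compact in the supremum norm. Put $T=T_0\cup T_1$.

Fix an integer $q>12/\min(\kappa_1,\kappa_2)$. Let $X$ be the disjoint union of $T$ and the copies $Y\times\{i\}$, $0\le i\le q$, with
$$\begin{aligned}\ell((x,i),(y,i))&=2\|x-y\|,&\quad\ell((x,i),(y,j))&=2+\|x-y\|\quad(i\ne j),\\ \ell(h,h')&=\|h-h'\|_\infty,&\ell((x,i),h)&=2+\|x\|-h(x).\end{aligned}$$
Each of the $q+2$ pieces has diameter at most 2. Distances between different pieces lie in $[2,3]$ and are 1-Lipschitz in each argument. So $\ell$ is a metric. The group acts isometrically by $g(x,i)=(gx,i)$ and $gh=h\circ g^{-1}$.

**The distributions.** Let $z=(0,0)$. Let $\nu_n$ be a distribution on $Y_n$ whose density with respect to $\lambda_n$ is a one-to-one Borel function. For $t=(t_3,t_4,\dots)\in[0,1]^{\mathbb N}$, set $t_1=t_2=1$ and let $P_t$ be the normalization of
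$$\mu_t=(q+2)\delta_z+\sum_{n\ge1}2^{-n}\Big(t_{n+1}\,\nu_n\otimes\delta_0+t_n\sum_{i=1}^q\lambda_n\otimes\delta_i\Big).$$
The map $t\mapsto P_t$ is continuous in total variation. The mass of $\mu_t$ is at most $2q+3$, so $P_t(z)>\frac12$.

**The minimizers.** One of the two optimal centers is $z$, since otherwise moving the nearer center to $z$ would lower the risk. The other center $c$ maximizes the saving $\int(\ell(p,z)-\ell(p,c))_+\,d\mu_t(p)$.

Every $c=h\in T$ saves exactly $q\sum_n2^{-n}t_n\kappa_n$. A center $c=(y,j)$ saves at most 3 on its own copy. It saves nothing on copy 0 if $j\ne0$. At $(x,i)$ with $i\notin\{0,j\}$ it saves $(\|x\|-\|x-y\|)_+$. This vanishes unless $x$ and $y$ lie in the same $Y_n$, where it is at most $\langle x,y/\|y\|\rangle_+$. So $(y,j)$ saves at most $3+q2^{-n}t_n\kappa_n$ for a single $n$. By the choice of $q$, this is less than $h$ saves.

The minimizers are therefore the pairs formed by $z$ and any $h\in T$. Up to a null set, the cluster of $h$ is $W_h=\{(x,i):i\ge1,\ h(x)>0\}$. Ties have probability zero, so $P_t$ is regular.

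If $h\in T_0$ and $h'\in T_1$, then $W_h$ and $W_{h'}$ differ on half of $Y_1\times\{1,\dots,q\}$. Counting only the pairs of points that contain $z$, the corresponding minimizers satisfy
$$d_{P_t}(\theta,\theta')\ge2P_t(z)\,P_t(W_h\triangle W_{h'})\ge\frac{q/4}{2q+3}\ge\frac1{20}.\tag{6}$$

**The symmetric minimizers.** Say that $t$ has length $n\in\{2,3,\dots,\infty\}$ if $t_j>0$ exactly for $j\le n$. Let $t$ have length $n$, and let $g$ be any isometry of $X$ that preserves $P_t$.

Then $g$ fixes $z$, and so preserves the spheres $Y_j\times\{0\}$ and $Y_j\times\{1,\dots,q\}$ around $z$. On $Y_j\times\{0\}$ it acts orthogonally and preserves $\lambda_j$. For $j<n$ it also preserves $\nu_j$, whose density is one-to-one, so it is the identity there. The only points of $Y_j\times\{1,\dots,q\}$ at distance 2 from $(x,0)$ are the points $(x,i)$. Hence $g$ preserves the $Y$-coordinate on $Y_j\times\{1,\dots,q\}$ for $j<n$.

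Layers beyond the $n$th carry no mass. Consequently $g$ preserves $W_h$ up to a null set if $n=\infty$, or if $h$ is constant on $Y_n$. In particular, $P_t$ has a minimizer with the invariance claimed in the theorem.

If $n$ is finite, then $N_n\subseteq G_{P_t}$, and $N_n$ moves every hemisphere of $Y_n$. So a minimizer whose $h$ is linear on $Y_n$ is not symmetric. Thus for finite $n$, the symmetric minimizers are exactly those with $h\in T_e$, where $e\not\equiv n\pmod 2$.

**The algorithm.** Let $A$ be equivariant and risk converging. If $A$ is unstable on some $P_t$ of finite length, we are done, so assume it is not. Let $\Theta_e$ be the open set of pairs with one center in $Y\times\{0\}$ and the other in $T_e$. The function
$$p_m(t)=\Pr_{S\sim P_t^m}[A(S)\in\Theta_0]$$
is continuous. By Theorem 5(a), it tends to 1 for $t$ of odd length and to 0 for $t$ of even length. Both sets are dense.

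The $t$ of infinite length form a residual set. By Lemma 10, one of them has $\frac13<p_m(t)<\frac23$ infinitely often. Along these $m$, with probability at least $\frac49-o(1)$, one run lands in $\Theta_0$ and the other in $\Theta_1$. Both outputs approach $M(P_t)$, so (6) gives $\mathit{stab}(A,P_t)\ge\frac1{45}$. □

Replacing $\ell$ by $\sqrt\ell$ gives the same result for 2-means with centers in $X$. Theorems 9 and 11 together answer our question.

**Corollary 12 (Characterization).** *A compact metrizable group $G$ is a Lie group if and only if every $G$-invariant scheme has an equivariant risk converging algorithm that is stable on all regular distributions with a symmetric minimizer.*

### 5.2 There need not be a most stable algorithm

**Proposition 13.** *For the group of order two, there is a scheme in which no equivariant risk converging algorithm has $\mathit{stab}(A,P)=\sigma(P)$ for all regular $P$.*

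*Proof.* Let $X$ consist of two copies $I_0,I_1$ of $[-1,1]$ and two isolated points $u,v$. The group reflects both intervals and fixes $u$ and $v$. A solution is a triple
$$(e,\alpha,r)\in\{0,1\}\times\{\pm1\}\times\{0,\tfrac12,\tfrac13,\dots\}.$$
It separates $\{x\in I_e:\alpha x>r\}$ from the rest, and the reflection changes the sign of $\alpha$.

Choose pairwise distinct numbers $t_{e,n}$, $n\ge 2$, that are dense in $[0,1]$ for each $e$. Let the risk be 0 if $r=0$, and $|2P(u)-t_{e,n}|/n$ if $r=1/n$. For $t\in[0,1]$, let $P_t$ have mass $\frac14$ uniformly on each interval, $t/2$ at $u$, and $(1-t)/2$ at $v$. These distributions are regular.

The spread of $(e,\alpha,r)$ is $2w(1-2w)$ with $w=(1-r)/8$, which strictly decreases in $r$. By Theorem 5(a), an algorithm attaining $\sigma$ at $t=t_{e,n}$ chooses the interval $I_e$ with probability tending to one. By Lemma 10, at some $t$ different from all $t_{e,n}$ it chooses $I_0$ with a probability $p\in(\frac13,\frac23)$ for infinitely many $m$.

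This $P_t$ has four minimizers, at mutual distance $\frac38$, and $\sigma(P_t)=\frac3{16}$. By equivariance, two runs agree on $(e,\alpha)$ with probability $\frac12(p^2+(1-p)^2)\le\frac5{18}$. So $\mathit{stab}(A,P_t)\ge\frac{13}{18}\cdot\frac38>\sigma(P_t)$. □

## 6 Stability of kernel $k$-means

Theorem 11 relies on arbitrarily small symmetry groups that move an optimal clustering. We now show that $k$-means in a Hilbert space has none.

### 6.1 Optimal centers do not break small symmetries

Let $k\ge2$, and let $x$ be a bounded random vector in a separable Hilbert space $\mathcal H$ with at least $k$ support points. Let $c_1,\dots,c_k$ minimize $\mathbb E\min_i\|x-c_i\|^2$.

We recall some standard facts (Graf and Luschgy, 2000, Section 4), whose proofs do not depend on the dimension. The optimal risk with $k$ centers is strictly smaller than with $k-1$. So the centers are distinct, and under any way of breaking ties each cell has positive mass and mean $c_i$. Ties have probability zero, since a set of positive mass tied between $c_i$ and $c_j$ would have both of them as its mean.

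**Theorem 14 (Small noise is ignored exactly).** *Write $x=y+z$, where $y$ is the orthogonal projection of $x$ onto a closed subspace $V$. Suppose that $\mathbb E[z\mid y]=0$ and $\|z\|\le\delta$ almost surely. If*
$$\Delta:=\min_{i\ne j}\|c_i-c_j\|>2\delta\sqrt{k+3},$$
*then every $c_i$ lies in $V$.*

The condition $\mathbb E[z\mid y]=0$ is the self-consistency of Tarpey and Flury (1996). The proof compares what a clustering gains by using $z$ with what it could gain by moving the same boundary mass at random. For other bounds on the mass near optimal boundaries, see Levrard (2018).

*Proof.* Write $c_i=a_i+b_i$ with $a_i\in V$ and $b_i\perp V$. Then $\|b_i\|\le\delta$. Let $I$ be the index of the center nearest to $x$, and put $u_i=\Pr[I=i\mid y]$ and $p_i=\mathbb Eu_i$. The optimal risk is
$$\mathbb E\|x\|^2-\sum_ip_i\|a_i\|^2-B,\qquad\text{where }B=\sum_ip_i\|b_i\|^2.\tag{7}$$

Lay consecutive arcs of lengths $u_1,\dots,u_k$ on a circle of circumference one. For $i\ne j$, let $f_{ij}=f_{ij}(y)$ be the length of the part of arc $i$ whose antipode lies in arc $j$. Then
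$$f_{ij}=f_{ji},\qquad\sum_{j\ne i}f_{ij}=\min(u_i,1-u_i).$$
Put $w_{ij}=\mathbb Ef_{ij}$ and $r_{ij}=\mathbb E[f_{ij}\,(y-a_i)]$. Sums over $i\ne j$ below run over ordered pairs.

*An upper bound on $B$.* We have $\mathbb E[z1_{I=i}\mid y]=-\mathbb E[z1_{I\ne i}\mid y]$, so this vector has norm at most $\delta\min(u_i,1-u_i)$. Hence $p_i\|b_i\|\le\delta\sum_{j\ne i}w_{ij}$. By Cauchy–Schwarz,
$$B\le(k-1)\delta^2\sum_{i\ne j}\frac{w_{ij}^2}{p_i}.\tag{8}$$

*A lower bound on $B$.* Take independent uniform signs $\eta_{ij}$ for $i<j$, and let $\eta_{ji}=-\eta_{ij}$. For fixed signs, the weights $u_i'=u_i+\sum_{j\ne i}\eta_{ij}f_{ij}$ are nonnegative and sum to one. Put
$$p_i'=\mathbb Eu_i',\qquad r_i=\mathbb E[u_i'\,(y-a_i)]=\sum_{j\ne i}\eta_{ij}r_{ij}.$$
If $p_i'=0$ then $r_i=0$, and we read $0/0$ as 0. Assigning $x$ to the center $a_i+r_i/p_i'$ with probability $u_i'$ costs
$$\mathbb E\|x\|^2-\sum_i\Big(p_i'\|a_i\|^2+2\langle a_i,r_i\rangle+\frac{\|r_i\|^2}{p_i'}\Big),$$
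and this is at least (7).

Now average over the signs. The means of $p_i'$ and $r_i$ are $p_i$ and 0. Reversing all signs preserves $\|r_i\|$ and replaces $p_i'$ by $2p_i-p_i'$. By convexity of $1/p$, the mean of $\|r_i\|^2/p_i'$ is at least the mean of $\|r_i\|^2/p_i$, which is $\sum_{j\ne i}\|r_{ij}\|^2/p_i$. Therefore
$$B\ge\sum_{i\ne j}\frac{\|r_{ij}\|^2}{p_i}.\tag{9}$$

*Comparison.* Suppose $w_{ij}>0$. Reweight the law of $x$ by the probability density $f_{ij}1_{I=j}/(w_{ij}u_j)$, and let $\bar y+\bar z$ be the resulting mean. It lies in the closed convex cell of $c_j$, so its distance from $c_i$ is at least $\Delta/2$. Moreover $\bar y-a_i=r_{ij}/w_{ij}$ and $\|\bar z-b_i\|\le2\delta$. Thus
$$\|r_{ij}\|^2\ge w_{ij}^2\Big(\frac{\Delta^2}4-4\delta^2\Big)>(k-1)\delta^2w_{ij}^2.$$
So (8) and (9) are compatible only if all $w_{ij}$ vanish. Then $B=0$ by (8). □

The factor $\sqrt{k+3}$ cannot be replaced by anything smaller than $\sqrt{k-1}$. To see this, take orthonormal vectors $e_1,\dots,e_k$, fix $\delta>1/(2\sqrt{k-1})$, and let $w\to0$. Put weight 1 at the origin. For each $j<k$, put weight $1/w$ at $e_j$ and weight $w$ at each of the two points $(\frac12+\frac w4)e_j\pm\delta e_k$. This measure is symmetric under reflection in $V=e_k^\perp$.

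The optimal cost is $O(w)$, so the optimal centers tend to $0,e_1,\dots,e_{k-1}$, and $\Delta\to1$. Each light point then joins the origin or its own $e_j$. If $L$ is the set of light points that join the origin, the cost is
$$C+w^2\Big(\frac{|L|}2-\Big\|\sum_{x\in L}x\Big\|^2\Big)+O(w^3)=C+w^2\Big(\frac a4-\delta^2b^2\Big)+O(w^3).$$
Here $C$ does not depend on $L$, $a$ is the number of pairs that $L$ splits, and $b$ is the number of upper points minus the number of lower points in $L$. Symmetric clusterings have $a=b=0$, whereas $a=b=k-1$ makes the bracket negative. So for small $w$ no optimal clustering is symmetric, and the optimal centers do not all lie in $V$.

### 6.2 Stability for every compact group

Let $\Phi:X\to\mathcal H$ be continuous, with $\Phi(gx)=g\Phi(x)$ for a continuous orthogonal action of $G$ on $\mathcal H$. Every continuous $G$-invariant positive semidefinite kernel has such a feature map. Kernel $k$-means is the scheme in which $\Theta$ consists of the $k$-tuples from the closed convex hull of $\Phi(X)$, which is compact, and
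$$R(P,\theta)=\mathbb E_{x\sim P}\min_i\|\Phi(x)-c_i\|^2.$$
Its minimizers are also optimal among all $k$-tuples in $\mathcal H$. The uniform deviation bound of Biau et al. (2008) gives $e_m=O(m^{-1/2})$. So we may use any $\tau_m\to0$ with $\sqrt m\,\tau_m\to\infty$.

**Theorem 15 (Stability of kernel $k$-means).** *For every compact metrizable $G$, every $k\ge2$ and every $\varepsilon>0$, there is an equivariant algorithm for kernel $k$-means with expected excess risk $O(\tau_m)$ such that*
$$\mathit{stab}(A,P)\le(1+\varepsilon)\,\sigma(P)\qquad\text{for all }P\in\mathcal P.$$

*Proof.* Write $opt_k$ for the optimal risk with $k$ centers. The sets
$$D_n=\{P:opt_{k-1}(P)-opt_k(P)\ge1/n\}$$
are closed and invariant. Their union consists of the $P$ whose image under $\Phi$ has at least $k$ support points, and all such $P$ are regular. We show that $D_n$ is tame.

Reassigning the cell of an optimal center $c_i$ to $c_j$ raises the risk by at most $\|c_i-c_j\|^2$. So $\Delta^2\ge1/n$ for every minimizer of every $P\in D_n$. Choose $\delta>0$ with $4\delta^2(k+3)<1/n$. Then choose a closed normal subgroup $N$ with Lie quotient whose elements move each point of $\Phi(X)$ by at most $\delta$.

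Let $P\in D_n$ and $H=G_P\cap N$, and let $V$ be the space of $H$-fixed vectors. The projection of $\Phi(x)$ onto $V$ is $y=\int_Hg\Phi(x)\,dg$, so $z=\Phi(x)-y$ has norm at most $\delta$. For $g\in H$, the pairs $(y,gz)$ and $(y,z)$ have the same law. Averaging over $H$ gives $\mathbb E[z\mid y]=0$. By Theorem 14, $H$ fixes all optimal centers. So $D_n$ is tame, and Theorem 9 applies to $\bigcup_nD_n$.

If the image of $P$ has fewer than $k$ support points, then every solution of sufficiently small risk puts these points in distinct clusters. Any risk converging algorithm is stable on such a $P$. □

For ordinary $k$-means we can include translations, so that the clustering of a sample depends only on its distances.

**Corollary 16 (Euclidean $k$-means).** *For all $d$, $k\ge2$ and $\varepsilon>0$, there is a $k$-means algorithm, equivariant under all isometries of $\mathbb R^d$, with the following property. On every $P$ whose support has diameter at most one, it has expected excess risk $O(\tau_m)$ and $\mathit{stab}(A,P)\le(1+\varepsilon)\sigma(P)$. Here $\sigma(P)$ refers to all isometries of $\mathbb R^d$ that preserve $P$.*

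*Proof.* Subtract the sample mean, run the algorithm of Theorem 15 for the unit ball and $G=O(d)$, and add the mean back to the centers. This is equivariant.

We may assume that $P$ has mean zero, so that its symmetries lie in $O(d)$. The sample mean has expected norm at most $m^{-1/2}$. The functions $\varphi_j$ and the losses are uniformly Lipschitz, so the two translations change $\rho$ and the risk by $O(m^{-1/2})$ in expectation. This gives the risk bound. It also shows that the centered empirical distribution is within $\tau_m$ of $P$ with probability tending to one.

If $P$ has at least $k$ support points, Lemma 6 shows that the output still approaches $G_P\theta_P$, and the proof of Theorem 5(b) applies unchanged. Smaller supports are handled as before. □

## 7 Conclusions

Among algorithms that respect the geometry of the data and minimize the risk asymptotically, the least possible instability on a regular distribution is $\sigma(P)$, the smallest spread of an optimal clustering. A single algorithm attains it up to a factor $1+\varepsilon$ for every scheme with a Lie group, and for kernel $k$-means with any compact group. In these settings, instability caused by accidental ties can be removed at a vanishing cost in risk, and only the instability caused by symmetry remains. For every other compact group there is a 2-medians problem where this fails.

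Our algorithms are existence results. We claim no bound on their running time, and their instability converges for each $P$ separately, with no uniform rate. It would be interesting to find efficient versions, and to decide whether $\sqrt{k-1}$ is the exact factor in Theorem 14.
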